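# Binary Hopfield nets with prescribed attraction radii are hard to design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that it is *PSPACE*-complete to decide whether a given list of binary vectors can be stored with a given attraction radius in a Hopfield network without hidden nodes or self-connections. This holds for both synchronous and asynchronous updating, and already for radius 1. If recall must be completed in $k$ synchronous steps, the problem is $\Sigma_2^p$-complete for every fixed $k\ge2$; the case $k=1$ is known to be polynomially solvable. Unless $P=NP$, no polynomial time learning rule can guarantee the correction of a single error, even on lists of vectors of length $n$ for which some network corrects $n^{1-\epsilon}$ errors in two steps. The best radius remains hard to approximate for lists of only $n^\epsilon$ vectors.

&nbsp;

A *threshold network* has $n$ nodes with states $x_i\in\{0,1\}$. (The substitution $x\mapsto 2x-1$ gives the model with states $\pm1$.) Node $i$ receives the *input*
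$$h_i(x)=\sum_j w_{ij}x_j-t_i,\qquad w_{ii}=0.$$
An update sets $x_i$ to 1 ("on") if $h_i(x)\ge0$, and to 0 ("off") otherwise. We regard $h_i$ as an affine function on $\mathbb R^n$ and write $\|h_i\|=|t_i|+\sum_j|w_{ij}|$. A *Hopfield network* [7] is a threshold network with $w_{ij}=w_{ji}$. A vector is *stable* if no update changes it.

Under *synchronous* updating all nodes are updated at once, and a Hopfield network ends in a stable vector or a cycle of length two [6]. Under *asynchronous* updating the nodes are updated singly, in any order in which each occurs infinitely often, and a Hopfield network always ends in a stable vector [7].

A network *stores a list of vectors with radius $r$* if every vector $u$ of the list is stable and every computation started within Hamming distance $r$ of $u$ converges to $u$. It stores the list *with $k$-step radius $r$* if $k$ synchronous steps always suffice for this. Floréen and Orponen [5] showed that the attraction radii of a given network are hard to compute. The user of an associative memory, however, is given the vectors and has to find the network. This is the *loading problem*, and an algorithm that produces weights from vectors is a *learning rule*. Many rules aim at large radii through a proxy such as the stability margin [12], and for up to $n/(4\log n)$ random vectors the Hebb rule achieves a linear radius [11]. Can an efficient rule come close to the best possible radius on every list?

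Chandru, Dattasharma, Keerthi, Sancheti, and Vinay [3] gave a polynomial time rule that is optimal for the one-step radius. We know of no earlier result on the complexity of loading with more steps. The hardness of analysis [4, 5] does not settle the question, since a rule need not evaluate its own output and is free to avoid networks that are hard to analyze. (The hardness results for loading feedforward networks [2, 9] rest on hidden nodes. Here there are none, and making the vectors stable is a linear programming problem.)

We show that loading is $\Sigma_2^p$-complete for each fixed number $k\ge2$ of steps, and *PSPACE*-complete when the time is unrestricted. Moreover, unless $P=NP$, every efficient rule fails to achieve radius 1 on some lists that admit radius $n^{1-\epsilon}$. The main tool is a polynomial size list of vectors that imposes a chosen subnetwork on *every* network in which they are stable, and that can nevertheless be stored with a large radius.

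We begin with the upper bounds. The update rule of a Hopfield network is determined by inequalities $h_i(x)\ge0$ or, after scaling, $h_i(x)\le-1$. These have coefficients $0,\pm1$ in the $n(n+1)/2$ weights and thresholds. By Cramer's rule, the same update rule is realized by integers with polynomially many bits (cf. [13]). Hence $k$-step loading is in $\Sigma_2^p$: guess the network and check all starting vectors. With unrestricted time, we can enumerate networks and starting vectors and follow the computations in polynomial space. In the asynchronous case we test whether a wrong stable vector is reachable, using Savitch's theorem.

For the lower bounds we need some terminology. A *specification* consists of $m$ nodes, each declared *narrow* or *wide*, and a list of *examples* $(i,z,b)$, where $i$ is a node, $z\in\mathbb Z^m$, and $b\in\{0,1\}$. Note that $z$ need not be a state vector. An affine function $f$ that does not depend on coordinate $i$ *satisfies* the example if $f(z)\ge0$ when $b=1$, and $f(z)<0$ when $b=0$. A *skeleton* for the specification is a Hopfield network on the $m$ nodes in which no input is identically zero and $h_i$ satisfies each example $(i,z,b)$ with $h_i(z)\ne0$.

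Fix an integer $\gamma\ge1$. Let $d$ be an even integer such that $d-2$ bounds $m$, the number of examples, and the absolute values of the entries of the vectors $z$. Assume also that $d\ge288$ and $d^{\gamma+5}\le2^{d-1}$. Put
$$r=d^\gamma,\qquad L=32d^2r.$$
We replace node $i$ by a *block* $K_i$ of $L_i$ nodes, where $L_i=1$ if $i$ is narrow and $L_i=L$ if $i$ is wide. We also add some *control nodes*. For $y\in\mathbb R^m$, let $\hat y$ be the vector that equals $y_i$ on $K_i$ and 0 on the control nodes. Distances between real vectors are taken in the $\ell_1$ norm, and $e_j$ denotes a unit vector. Node $i$ of a skeleton is *firm* at $y$ if $|h_i(y)|\ge\|h_i\|/d$.

**Lemma 1** *Given a specification and $d$, one can construct in time polynomial in $d$ the control nodes, making $n\le d^5r$ nodes in all, and a list $U_0$ of fewer than $d^3n$ binary vectors, with the following properties.*

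*(a) Suppose the vectors of $U_0$ are stable in a threshold network with inputs $h'_\nu$. Then at every $\hat y$ with $y\in\{0,1\}^m$, all control nodes are updated to 0. For every $\nu\in K_i$, the function $y\mapsto h'_\nu(\hat y)$, with $y_i$ held at 0 or at 1, satisfies all examples of node $i$.*

*(b) Every skeleton has an* expansion, *a Hopfield network on the $n$ nodes for which the following hold at all $x\in[0,1]^n$.*

1. *Each $p\in U_0$ is stable. If $x$ is within distance $r$ of $p$ on the control nodes, then all nodes are updated to their states in $p$, except possibly one block node, which depends only on $p$.*
2. *Let $y\in[0,1]^m$, and suppose that $x$ is within distance $r$ of $\hat y$ and agrees with it on the narrow blocks. Then the control nodes are updated to 0. If $i$ is firm at $y$, or if $x=\hat y$, the nodes of $K_i$ are updated as node $i$ of the skeleton is at $y$.*

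**Proof** A *task* is a triple $(T,z,b)$, where $T$ is a set of nodes, called its target. The control nodes will be divided into two *banks*. The tasks are these:

- for each example $(i,z,b)$, two tasks $(K_i,z,b)$, with $z_i$ replaced by 0 in one and by 1 in the other;
- for each bank $T$ and each $z\in\{0,me_1,\dots,me_m\}$, the task $(T,z,0)$.

Each task owns $2d$ *lines*, indexed by $(\ell,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$. A line is a set of $L$ new control nodes. The lines of tasks with target bank 1 form bank 2, and all other lines form bank 1. There are at most $4d$ tasks, so $n\le9d^2L\le d^5r$.

Give each node $\nu$ a distinct *address* $\alpha(\nu)\in\{\pm1\}^d$ with an even number of entries $-1$. Two addresses then differ in at least two places. On each line use $L/2$ pairs of opposite addresses, so that the addresses on a line sum to zero. There are enough addresses, since $n\le2^{d-1}$. As in a magnetic core memory, a node will be selected by the coincidence of several lines.

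Put $\kappa_0=-(d-1)$ and $\kappa_1=\dots=\kappa_d=1$, so that $\sum_a\kappa_a=1$. For each task write
$$z=\sum_{a=0}^d\kappa_ay^a,\qquad y^a\in\{0,1\}^m,$$
as follows. If $z_j\in\{0,1\}$, let all $y^a_j$ equal $z_j$. If $z_j\ge2$, let $y^0_j=0$ and let $z_j$ of the others be 1. If $z_j<0$, let $y^0_j=1$ and let $z_j+d-1$ of the others be 1. In each case the numbers $\kappa_a(2y^a_j-1)$, $0\le a\le d$, include both signs.

For each task $(T,z,b)$ and each *selected node* $\nu\in T$, the list $U_0$ contains $d+1$ vectors $p^0,\dots,p^d$. To obtain $p^a$, start from $\hat y^a$ and turn on the task's lines $(\ell,\alpha_\ell(\nu))$ for all $\ell\ne a$. We call these lines *active*. Finally, set the state of $\nu$ to $b$ if $a\ge1$, and to $1-b$ if $a=0$. This gives at most $4d(d+1)n<d^3n$ vectors.

Part (a) is a summability argument of the kind used in threshold logic [13]. A line that is active in $p^0$ is active in exactly $d-1$ of the other $p^a$, and no other line is active in any of them. Hence $\sum_a\kappa_ap^a$ equals $\hat z$ except at $\nu$. Since $h'_\nu$ does not depend on that coordinate,
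$$h'_\nu(\hat z)=\sum_{a=1}^dh'_\nu(p^a)-(d-1)h'_\nu(p^0).$$
By stability, this is positive if $b=1$ and negative if $b=0$. The claim about blocks follows. So does the claim about control nodes, because the convex hull of $0,me_1,\dots,me_m$ contains the cube.

For (b), we first connect the control nodes to each other. Let $\beta(\mu)=\sigma e_\ell\in\mathbb R^d$ if $\mu$ lies on line $(\ell,\sigma)$ of a task whose target is a bank, and let $\beta(\mu)=0$ for the other control nodes. In units of a large number $\Omega$:

- each control node has threshold $d-\frac12$;
- two nodes on the same line are joined with weight $2d/(L-1)$;
- nodes $\mu,\mu'$ in different banks are joined with weight $\big(\beta(\mu)\cdot\alpha(\mu')+\beta(\mu')\cdot\alpha(\mu)\big)/L$.

Since the addresses on a line sum to zero, a whole line contributes just $\beta\cdot\alpha(\mu)$ to the input of a node $\mu$ in the other bank, where $\beta$ is the common value on the line.

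Suppose exactly the active lines of $p^a$ are on. Their nodes have input $d+\frac12$. If the target is a bank, a node $\mu$ in it has input
$$\sum_{\ell\ne a}\alpha_\ell(\nu)\alpha_\ell(\mu)-d+\tfrac12.$$
This is $\frac12$ if $\mu=\nu$ and $a=0$, and at most $-\frac12$ otherwise. All remaining control nodes have input $-d+\frac12$. Thus each control node is driven to its state in $p^a$ with margin $\frac12$. If no line is on, each is driven to 0 with at least this margin.

The weights above are at most $4d/L$ in absolute value, so moving the control nodes a distance $r+1$ changes an input by at most $1/(4d)$. We choose $\Omega$ so large that the weights to the blocks, defined next, contribute less than $\frac14$. This proves the statements about control nodes in (b).

Join the nodes of $K_i$ and $K_j$ with weight $w_{ij}/(L_iL_j)$, and give the nodes of $K_j$ threshold $t_j/L_j$. We measure inputs to $K_j$ in units of $1/L_j$. The blocks and the threshold then contribute $h_j(\bar x)$, where $\bar x$ is the vector of block averages. This is at most $\|h_j\|$ in absolute value.

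It remains to connect the lines of a task to $K_j$. We shall choose numbers $f_0,\dots,f_d$ with $\sum_a\kappa_af_a=0$. Line $(\ell,\sigma)$ is joined to each node of $K_j$ with total weight $f_0-f_\ell$, divided equally among the $L$ nodes of the line. Since $\sum_{\ell=1}^d(f_0-f_\ell)=f_0$, the active lines of $p^a$ together contribute $f_a$. There are two cases.

1. *$K_j$ is not the target.* Let $S_+$ and $S_-$ be the sums of $|\kappa_a|$ over the indices for which $\kappa_a(2y^a_j-1)$ is positive and negative, respectively. Put $f_a=3(2y^a_j-1)S_-\|h_j\|$ for indices of the first kind, and $f_a=3(2y^a_j-1)S_+\|h_j\|$ for the second. Then $\sum_a\kappa_af_a=0$ and $3\|h_j\|\le|f_a|\le6d\|h_j\|$.

2. *$K_j$ is the target.* Put
$$f_a=\operatorname{sign}(\kappa_a)\frac{h_j(z)}{2d-1}-h_j(y^a).$$
Again $\sum_a\kappa_af_a=0$, and now $|f_a|\le2\|h_j\|$. Whenever $\mu\in K_j$ and $\sigma\ne\alpha_\ell(\mu)$, add $5(2z_j-1)\|h_j\|$ to the total weight between $\mu$ and line $(\ell,\sigma)$. The selected node receives no such term from an active line. Its input at $p^a$ is therefore $\operatorname{sign}(\kappa_a)h_j(z)/(2d-1)$, which has the sign needed for stability. Every other node of $K_j$ has state $z_j$ in $p^a$. It receives at least one such term, since its address differs from $\alpha(\nu)$ in two or more places.

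In both cases the active lines drive each unselected node of $K_j$ towards its state in $p^a$ with strength at least $3\|h_j\|$. A single control node has weight at most $12d\|h_j\|/L$, so moving the control nodes a distance $r+1$ changes the input by less than $\|h_j\|$. This proves (b1).

In (b2), the input to a node of $K_i$ equals $h_i(y)$ if $x=\hat y$. In general it differs from $h_i(y)$ by at most $12dr\|h_i\|/L<\|h_i\|/d$. □

By (b1), an expansion stores $U_0$ with two-step radius $r$. The first step corrects all nodes but one, and the second corrects that one, since it has no self-connection. The expansion also stores $U_0$ with asynchronous radius $r$, as the number of errors on the control nodes never grows. For any fixed $\epsilon>0$ we get $r\ge n^{1-\epsilon}$ by taking $\gamma\ge5/\epsilon$.

We shall describe skeletons by listing their nodes in a bounded number of *groups*. The input of a node is written as a function of its own group, with symmetric weights, and of earlier groups. To obtain a Hopfield network, multiply the inputs of each group by a positive factor and add the *mirror weights* that symmetry requires. As in [5], we let the factors decrease rapidly. The mirror weights then change no sign at any state vector or example where the written input has absolute value at least $\frac12$.

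The factors need depend only on upper bounds for the written data. If these data are polynomially bounded, so are the ratios of the factors. In that case a node is firm at every state vector where its written input has absolute value at least $\frac12$, provided $d$ is a sufficiently large polynomial.

Our first reduction needs only two narrow nodes.

**Theorem 1** *For any fixed $\epsilon>0$, it is NP-hard to distinguish between the following two kinds of lists of vectors of length $n$:*

- *some Hopfield network stores the list with two-step radius $n^{1-\epsilon}$ and with asynchronous radius $n^{1-\epsilon}$;*
- *no threshold network stores the list with radius 1, under either kind of updating.*

**Proof** Take a 3-CNF formula, and let $k$ range over its occurrences of literals. The specification has two wide nodes $g_k,g'_k$ for each $k$, and two narrow nodes $A,B$. Let $u^k$ be the vector in which only $g_k$ and $g'_k$ are on. The examples are:

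- every wide node keeps its state at $u^k$, $u^k+e_A$, $u^k+e_B$, and $u^k+e_A+e_B$, for every $k$;
- $(A,e_B,1)$ and $(B,e_A,1)$;
- $(A,\ e_B+u^i+u^j+u^k,\ 1)$ for each clause, where $i,j,k$ are its occurrences;
- $(B,\ e_A+u^j+u^k,\ 1)$ for each pair $j,k$ of occurrences of complementary literals.

The list consists of $U_0$ and the vectors $\hat u^k$.

1. Suppose the formula has a satisfying assignment. Put $a_k=4$ if occurrence $k$ is true and $a_k=-2$ if it is false. The first group of the skeleton has inputs $h_{g_k}=g'_k-\frac12$ and $h_{g'_k}=g_k-\frac12$. The second has
$$h_A=6B-5+\sum_ka_kg_k,\qquad h_B=6A-5+\sum_k(2-a_k)g_k.$$
The examples hold: the clause examples have input at least 1, and the pair examples have input 3. All nodes are firm at all state vectors.

   When the wide nodes are as in $u^k$, one of $A,B$ is updated to 0 whatever the state of the other. The other is updated to 0 once the first is off. By (b2), any vector within distance $r$ of $\hat u^k$ therefore reaches $\hat u^k$ in two synchronous steps. In an asynchronous computation no new errors arise outside $A,B$, so (b2) continues to apply and the limit is again $\hat u^k$.

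2. Suppose a threshold network stores the list with radius 1. Let $f_A(y)$ and $f_B(y)$ be its inputs to $A$ and $B$ at $\hat y$. Call $k$ *marked* if $f_A(u^k+e_B)\ge0$. For a clause with occurrences $i,j,k$, part (a) of Lemma 1 gives
$$\sum_{l\in\{i,j,k\}}f_A(u^l+e_B)=f_A(e_B+u^i+u^j+u^k)+2f_A(e_B)\ge0.$$
So every clause has a marked occurrence. In the same way, $f_B(u^j+e_A)+f_B(u^k+e_A)\ge0$ for complementary $j,k$.

   Suppose $k$ is marked and $f_B(u^k+e_A)\ge0$. Start from $\hat u^k$ with the single node $B$ turned on. By (a), only $A$ and $B$ can change. Under synchronous updating they are on alternately forever. Under asynchronous updating, if $A$ is updated first, both stay on. Either outcome contradicts radius 1.

   Hence $f_B(u^k+e_A)<0$ for marked $k$, and no two marked occurrences are complementary. Making the marked literals true satisfies the formula. □

The last step computes a satisfying assignment from the weights. The theorem therefore also applies to learning rules, which are not asked to certify their output.

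**Corollary 1** *Fix $\epsilon>0$ and either kind of updating. Unless $P=NP$, no polynomial time learning rule achieves radius 1 on all lists that a Hopfield network can store with radius $n^{1-\epsilon}$. This holds even if the rule may use asymmetric weights and unlimited recall time, and the list is known to admit two-step radius $n^{1-\epsilon}$.*

To determine the exact complexity we must control nodes at exponentially many vectors. Consider a face of the cube $\{0,1\}^m$, obtained by fixing some coordinates, and let $y$ be its least vector. Its *corners* are $y$ and the vectors $y+me_j$, where $j$ ranges over the free coordinates. The face lies in their convex hull, so examples $(i,z,b)$ at the corners force the value $b$ on the whole face.

A *silent* node is one that is forced in this way to 0 on the whole cube. In a skeleton we give it the threshold $1+2m\sum_j|w_{ij}|$, fixed after all its weights. It then satisfies its examples and is firm throughout $[0,1]^m$.

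A general threshold function can require exponentially many examples on the cube [1]. With some additional nodes, polynomially many examples suffice, even if the weights are exponential.

**Lemma 2** *Suppose that nonzero inputs $h_i$ with integer coefficients are prescribed for some nodes of a specification, and let $\eta>0$. In time polynomial in $1/\eta$ and the length of the data, one can add wide nodes, and examples with entries of absolute value at most $\max\{m,10\}$, so that the following hold.*

*(a) At the vectors $y\in\{0,1\}^m$, extended by zeros, the new nodes are forced to 0. If $f$ satisfies the examples of a prescribed node $i$, there is a $\lambda_i>0$ with $|f(y)-\lambda_ih_i(y)|\le\eta\lambda_i$ at all these vectors.*

*(b) Every skeleton with the prescribed inputs extends to a skeleton for the new specification. On the whole real unit cube its new nodes are firm and are updated to 0. No norm $\|h_i\|$ grows by more than a factor 5.*

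**Proof** Treat each prescribed input $h=h_i$ separately. Choose a polynomially bounded integer $Q$ such that $q=\lceil\log_2(Q\|h\|)\rceil$ satisfies $2m(q+3)\le\eta Q$. Add wide nodes $v_0,\dots,v_q$, silent with respect to the original $m$ coordinates. In the skeleton, join $v_k$ to $i$ with weight $2^k/Q$. These weights sum to less than $4\|h\|$.

For an integer $a$ with $|a|\le2^q$, let $\langle a\rangle$ be the vector on $v_0,\dots,v_q$ that holds the binary digits of $|a|$, multiplied by the sign of $a$. The extended input vanishes at each of the points
$$z^0=\langle-Qh(0)\rangle,\qquad e_j+\langle-Qh(e_j)\rangle\quad(1\le j\le m),\qquad z^0+4(e_{v_{k+1}}-2e_{v_k})\quad(0\le k<q).$$
For each such point $z$, add the examples $(i,z+e_{v_0},1)$ and $(i,z-e_{v_0},0)$. The extended input is $\pm1/Q$ at these examples, which proves (b).

Let $f$ satisfy these examples, and let $\mu_k$ be its coefficient of $v_k$. Then $\mu_0>0$, and $|f(z)|\le\mu_0$ at all the displayed points. In particular, $|\mu_{k+1}-2\mu_k|\le\mu_0/2$. Put $\lambda=\mu_q/2^q$. Downward induction on $k$ gives $|\mu_k-2^k\lambda|\le\mu_0/2$, and the case $k=0$ shows that $\lambda\ge\mu_0/2$.

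The linear part of $f$ at $\langle a\rangle$ thus differs from $\lambda a$ by at most $(q+1)\lambda$. It follows that $|f-\lambda Qh|\le(q+3)\lambda$ at 0 and at each $e_j$. An affine function with these bounds is at most $2m(q+3)\lambda$ in absolute value on the cube. So (a) holds with $\lambda_i=\lambda Q$. □

To *pin* a set of nodes is to clear the denominators of the skeleton and apply Lemma 2, with $\eta=\frac12$ unless stated otherwise. The reduction must know the inputs of these nodes, including their mirror weights. By Lemma 1(a), in every threshold network that makes $U_0$ stable, the block of a pinned node $i$ is updated at $\hat y$ as prescribed, whenever $h_i(y)\ne0$. The added nodes stay at 0, and we omit them from the notation.

**Theorem 2** *For any fixed $k\ge2$, the problem "Given a list of vectors and a distance $r$, does some synchronous Hopfield network store the list with $k$-step radius $r$?" is $\Sigma_2^p$-complete.*

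**Proof** The following problem is $\Sigma_2^p$-complete [16]: given a 3-CNF formula $F(x_1,\dots,x_q)$ with $c\ge1$ clauses and a number $p\le q$, is there a $\xi\in\{0,1\}^p$ such that $F(\xi,x_{p+1},\dots,x_q)$ is unsatisfiable? We first describe a skeleton for each $\xi$, and then a specification that does not depend on $\xi$.

The first group has narrow silent nodes $s,x_1,\dots,x_q$, a wide silent node $o$, and wide pairs $g_i,g'_i$ for $i\le p$. The inputs of the pairs and the vectors $u^i$ are as in Theorem 1.

The second group has narrow *partners* $A_i,B_i$ for $i\le p$. If $\xi_i=1$, then $A_i$ is *eager* and $B_i$ is *lazy*; if $\xi_i=0$, the roles are reversed. Put $\rho=s+x_i$ for $A_i$ and $\rho=s+1-x_i$ for $B_i$, and let $D$ denote the state of a node's partner. The inputs are
$$8D+12\rho-21-12g_i\quad\text{(eager)},\qquad 8D-9+8g_i\quad\text{(lazy)},$$
plus the multiple of $o$ that makes the input at $e_o$ equal to 1. This group also has a wide node $C$ for each clause, with input
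$$\ell_C(x)+3\Big(s-1-\sum_ig_i\Big)-\tfrac12,$$
where $\ell_C(x)$ counts the true literals of the clause.

The third group has wide nodes $T,T'$. With $\Gamma=(2p+1)c+p$, their inputs are
$$h_T=(2p+1)\sum_C(C-1)+\sum_i(A_i+B_i)-p+\tfrac12+\Gamma T',\qquad h_{T'}=\Gamma\big(T-\tfrac12\big).$$
Thus $T'$ copies $T$. The node $T$ turns on exactly when $T'$ is on, or all clause nodes and at least $p$ of the partners are on.

In the specification we pin $T$, $T'$, and the clause nodes, whose weights do not depend on $\xi$. We force $g_i$ to 0 on the face $g'_i=0$, and vice versa. At the four vectors obtained from $u^i$ by varying $A_i$ and $B_i$, we require all other nodes to keep their states.

Finally, let $X$ be one of $A_i,B_i$ and let $X'$ be its partner. The *request face* of $X$ is given by $\rho=2$, $X'=1$, and $g_i=o=0$. We add the examples
$$(X,e_o,1)\qquad\text{and}\qquad(X,\ u^i+e_{X'}+3v-3e_o,\ 1)$$
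for all corners $v$ of this face. The written input at the second example is at least $-25+33-3=5$ if $X$ is eager, and is $7-3-3=1$ if $X$ is lazy. So every $\xi$ gives a skeleton. All its nodes are firm at all state vectors of the three groups. The list consists of $U_0$, the zero vector, and the $\hat u^i$.

1. Suppose $F(\xi,\cdot)$ is unsatisfiable, and start the expansion within distance $r$ of 0 or of some $\hat u^i$. By (b2), after one step the state has the form $\hat y$, the first group is correct, and $T=T'=0$.

   Near $\hat u^i$, all clause nodes and the eager node of pair $i$ are now off. Near 0, all lazy nodes are off, and the $p$ eager nodes can all be on only if initially $(x_1,\dots,x_p)=\xi$. In that event some clause node is off. In either case $T$ stays off in the second step. As $s=0$, that step also turns off all clause nodes and partners. So the two-step radius is at least $r$.

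2. Suppose a synchronous threshold network stores the list with radius $r$, in any number of steps. Write $f_X(y)$ for its input to $X$ at $\hat y$. As in Theorem 1, each pair has a member $X$ with $f_X(u^i+e_{X'})<0$. Put $\xi_i=1$ if this member is $A_i$, and $\xi_i=0$ otherwise. The examples give
$$f_X(u^i+e_{X'})+3f_X(v)\ge3f_X(e_o)\ge0,$$
so $X$ turns on everywhere on its request face.

   Suppose $F(\xi,\cdot)$ were satisfiable. Start with $x$ a satisfying assignment extending $\xi$, with $s$ and all partners on, and with everything else off. This vector is within distance $m\le r$ of 0, and all later states have the form $\hat y$. After one step all clause nodes and at least $p$ partners are on. From the second step onward $T$ or $T'$ is on, a contradiction. □

When the time is unrestricted, a single error can set off an exponentially long computation. That symmetric networks can simulate space-bounded machines with the help of a clock is due to Orponen [14]. The clock we use is a version of the counter of Šíma, Orponen, and Antti-Poika [15]. We give the details because we need its exact timing.

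The counter has levels $k=0,\dots,s$, each with three nodes $a_k,b_k,c_k$. Put $\theta=10(s+1)$. The weights and thresholds are:

- weight 1 between $a_k$ and each $c_j$ with $j<k$;
- weight $-\theta^{3k+1}$ between $b_k$ and each node of a lower level, and weight $\theta^{3k+1}$ between $c_k$ and each node of a lower level;
- weight $\theta^{3k+2}$ between $b_k$ and $c_k$, and weight $\theta^{3k+3}$ between $a_k$ and $b_k$;
- thresholds $k-\frac12$ for $a_k$, $\theta^{3k+3}/2$ for $b_k$, and $\theta^{3k+2}/2$ for $c_k$.

Suppose $b_l=c_l$ for all $l>k$. The contributions of these nodes to the levels up to $k$ then cancel, and level $k$ obeys
$$a_k:=b_k\vee(c_0\wedge\dots\wedge c_{k-1}),\qquad b_k:=a_k,\qquad c_k:=b_k.$$
If moreover $(b_k,c_k)=(1,0)$, every lower node is updated to 0, since its remaining weights total at most $(3s+3)\theta^{3k}$. All inputs in these cases have absolute value at least $\frac12$.

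Let each level be 000 or 111, and let $k$ be the lowest level that is 000. The next three synchronous steps turn on $a_k$, $b_k$, and $c_k$ in this order, and the third also clears the lower levels. Thus, started from zero, the network counts in binary, with three steps per increment, until all nodes are on. Define the affine functions
$$\pi_1=\sum_k(a_k-b_k),\qquad\pi_2=\sum_k(b_k-c_k),\qquad\pi_0=1-\pi_1-\pi_2.$$
At time $t$ of the count, $\pi_j$ is 1 for $j\equiv t\pmod3$ and 0 otherwise. When the counter is full, $\pi_0$ stays 1.

**Theorem 3** *The problem "Given a list of vectors and a distance $r$, does some synchronous Hopfield network store the list with radius $r$?" is PSPACE-complete. For any fixed $\epsilon>0$, it is PSPACE-hard to distinguish lists that a synchronous Hopfield network stores with radius $n^{1-\epsilon}$ from lists that no synchronous threshold network stores with radius 1.*

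**Proof** We start from the following problem. We are given a synchronous network $\mathcal A$ of $q$ threshold nodes, with arbitrary integer weights $\omega_{il}$ and thresholds in $\mathbb Z+\frac12$. Two of its nodes are called *yes* and *no*. When $\mathcal A$ is started from zero, one of them, the *right* one, is off up to some time and on from then on. The other, the *wrong* one, is always off. The task is to say which is right.

This is *PSPACE*-hard. Take a layered Boolean circuit that maps each configuration of a polynomial space machine to the next, leaving halting configurations fixed. Identify the output layer with the input layer, and initialize the layers with their values on the initial configuration. Complementing the nodes that are initially on makes the initial vector zero. The right node turns on within $2^q$ steps, since no state can repeat before it does.

The skeleton has six groups:

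1. a silent node $\tau$;
2. nodes $G,H$ with inputs $h_G=2\tau+H-\frac12$ and $h_H=2\tau+G-1+\delta/2$;
3. a counter with $s=q+1$;
4. three copies of the nodes of $\mathcal A$, called layers $0,1,2$;
5. nodes $o_{\rm yes}$ and $o_{\rm no}$, each with input equal to the sum of the three copies of the corresponding node of $\mathcal A$, minus $\frac12$;
6. a node $R$ with input $2o_{\rm right}-4o_{\rm wrong}-H$.

Only $G$ and $H$ are wide. Node $l$ of layer $j$ is joined to node $i$ of layer $j+1\pmod 3$ with weight $\omega_{il}$. The nodes of layer $j+1$ have their thresholds from $\mathcal A$ and the further input term $-\Gamma(1-\pi_j)$. Here $\Gamma$ is an integer large enough to turn them off when $\pi_j=0$.

Groups 3–6 are *gated* by $G$: each of their inputs $h$ is replaced by $h-2\|h\|(1-G)$. A gated node behaves as before when $G=1$. When $G=0$ it is updated to 0, and its input is at least a fifth of its norm in absolute value. So it is firm there, also after mirroring and pinning.

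Group 2 has factor 1, and $\delta$ is the factor of group 6. The only mirror weight at $H$ is $-\delta$, from $R$, and this is the one mirror weight that is meant to matter. The resulting updates are
$$G:=\tau\vee H,\qquad H:=\tau\vee(G\wedge\neg R).$$

The answer affects only the weights between $R$ and group 5, so we can pin groups 2–4. We force the nodes of groups 5 and 6 to 0 at $e_\tau$. We force each node of group 5 to 0 on the face where $G$ is on and its three copies are off. Finally, put $y^*=e_G+e_H$, and let $V$ consist of 0 and the vectors $me_j$ with $j\notin\{G,H,o_{\rm yes},o_{\rm no}\}$. For all $v,v'\in V$ we add the examples
$$(R,\ y^*+v,\ 0),\qquad(R,\ y^*+e_{o_{\rm yes}}+e_{o_{\rm no}}+v+v',\ 0).\tag{1}$$
The written input of $R$ is $-1$ and $-3$ at these points, whatever the answer. So the specification is computable without knowing the answer, and the network described is a skeleton for it. The list consists of $U_0$ and the zero vector.

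Consider the computation of the skeleton from $y^*$, for as long as $R$ is off. The nodes $G,H$ stay on and the counter runs. By induction, after $t$ steps layer $t\bmod3$ holds the state of $\mathcal A$ at time $t$, and the other two layers are zero. Indeed, only the next layer is enabled, and of its two neighboring layers one is zero. Should the counter become full, layer 1 computes one more state of $\mathcal A$ and thereafter holds the successor of the zero vector. In particular, no copy of the wrong node ever turns on.

Now start the expansion within distance $r$ of 0. All nodes are firm at all state vectors whose wide nodes are off. By (b2), one step leads exactly to 0 or to $\hat y^*$, according to the initial state of $\tau$. From there the expansion follows the skeleton. In the second case let $t$ be the first time at which $o_{\rm right}$ is on. It is also on at time $t+1$. Hence $R$ is on at times $t+1$ and $t+2$, both $G$ and $H$ are off at time $t+3$, and the state is 0 at time $t+4$. So the expansion stores the list with radius $r$.

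Conversely, let a threshold network store the list with radius 1, and let $f(y)$ be its input to $R$ at $\hat y$. Put
$$M_{\rm yes}=\max_{v\in V}f(y^*+e_{o_{\rm yes}}+v),$$
and define $M_{\rm no}$ likewise. Adding the second inequality given by (1) to $f(y^*)<0$ shows that $M_{\rm yes}+M_{\rm no}<0$.

Suppose $M_{\rm right}<0$. Together with the first examples in (1), this shows that $R$ is updated to 0 whenever $G,H$ are on and $o_{\rm wrong}$ is off. Start with the single node $\tau$ on. The next state is $\hat y^*$. By induction, the pinned nodes then follow the computation described above forever, while $o_{\rm wrong}$ and $R$ stay off. This contradicts radius 1. Therefore
$$M_{\rm right}\ge0>M_{\rm wrong}.\tag{2}$$

To obtain a decision instance, add the examples $(R,\ y^*+e_{o_{\rm no}}+v,\ 0)$ for $v\in V$. If the answer is yes, our skeleton satisfies them, and radius $r\ge n^{1-\epsilon}$ is attained. If the answer is no, they contradict (2), and radius 1 is impossible. □

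Without the last examples, the list can always be stored with radius $n^{1-\epsilon}$. By (2), the answer can be read off from any network that stores it with radius 1. So finding the weights is itself *PSPACE*-hard.

**Corollary 2** *For synchronous updating, the first statement of Corollary 1 holds under the weaker assumption $P\ne PSPACE$.*

The lists used so far contain more vectors than there are nodes. One might hope that the difficulty disappears in a lightly loaded memory. For the problem of approximating the best radius it does not. Here the argument uses the symmetry of the weights.

Lowering the thresholds slightly, we may assume that no input of a Hopfield network vanishes at a state vector. Its *energy* is $E(x)=-\frac12x^TWx+t\cdot x$. We use the standard fact that $E(x)>E(u)$ if $x\ne u$ converges to $u$ [6, 7]. Each asynchronous change lowers $E$. For synchronous steps, the successor of $x$ is the unique minimizer $x'$ of the symmetric expression $-\frac12x^TWx'+\frac12t\cdot(x+x')$. Along consecutive pairs of states, this expression starts below $E(x)$, never increases, and ends at $E(u)$.

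**Theorem 4** *Fix $\epsilon>0$ and either kind of updating. Unless $P=NP$, no polynomial time algorithm, given $M\le n^\epsilon$ vectors of length $n$, approximates within a factor $M^{1-\epsilon}$ the largest radius with which a Hopfield network can store them.*

**Proof** Let $F$ be a 3-CNF formula with $c$ clauses, each on three distinct variables, in which all of $x_1,\dots,x_q$ occur. The skeleton has narrow nodes $s,x_1,\dots,x_q$, and a narrow node $y_j$ for each clause and each of the seven assignments to its variables that satisfy it. Let $\Delta_j(x)$ count the variables on which $x$ disagrees with assignment $j$. The skeleton is the network with energy
$$E=\sum_ix_i+8cq\Big[\big(c-\tfrac12\big)s+\sum_jy_j\Big(\Delta_j(x)-s+\frac1{4c}\Big)\Big].$$
Its weights and thresholds are integers. Node $y_j$ turns on exactly when $s=1$ and $\Delta_j(x)=0$. Node $s$ turns on exactly when at least $c$ of the $y_j$ are on. The $x_i$ turn off when all $y_j$ are off.

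If $F$ is unsatisfiable, fewer than $c$ of the $y_j$ are on after any synchronous step. The next three steps clear $s$, the $y_j$, and the $x_i$. So every vector converges to 0, and there is no other stable vector. If $F$ is satisfiable, take a satisfying $x$ and turn on $s$ and the $c$ matching $y_j$. This vector $z$ has $E(z)\le q-2cq\le-1$, whereas $E(0)=0$.

Let $m_0$ be the number of these nodes and $J$ the largest norm of their inputs. Pin all of them, with $\eta$ a sufficiently small constant multiple of $1/(m_0J)$. Take $U_0$ and the zero vector, $M\le d^{\gamma+8}$ vectors in all. Now repeat every coordinate $Z=M^{\lceil1/\epsilon\rceil}$ times. The resulting length $n$ satisfies $M\le n^\epsilon$.

1. Suppose $F$ is unsatisfiable. Replace each node of the expansion by $Z$ mutually unconnected copies, and divide the weights by $Z$. The input to a copy is then the old input at the vector of averages. Lemma 1(b) holds for real vectors, so by (b1) the repeated vectors of $U_0$ have radius $rZ$.

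   Start within distance $rZ$ of 0. By (b2), the copies of the control nodes and of the nodes added by pinning are only ever updated to 0. After one synchronous step the network follows the skeleton, and so reaches 0. An asynchronous computation ends in a stable vector. The copies of a node agree in it, since they have the same input. It therefore comes from a stable vector of the skeleton, and is 0. Thus radius $rZ$ is attained.

2. Suppose $F$ is satisfiable and some Hopfield network attains radius $m_0Z$. Restrict its energy to the vectors in which all copies of each coordinate agree. The restriction is a multilinear quadratic polynomial, and hence is the energy $E'$ of a Hopfield network on the unrepeated coordinates. Each vector of the unrepeated list has smaller energy $E'$ than all other vectors within distance $m_0$ of it. In particular it is stable.

   By Lemmas 1 and 2, the input to each of the $m_0$ narrow nodes is $\lambda_ih_i$ up to an error $\eta\lambda_i$. The weight between $i$ and $j$ is therefore within $2\eta\lambda_i$ of $\lambda_iw_{ij}$, and by symmetry also within $2\eta\lambda_j$ of $\lambda_jw_{ij}$. Thus $\lambda_i/\lambda_j=1+O(\eta)$ when $w_{ij}\ne0$. Every narrow node is joined to $s$ by a path of at most two such edges, so $\lambda_i=\lambda_s(1+O(\eta))$ for all $i$. Turning on the nodes of $z$ one at a time gives
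$$E'(\hat z)-E'(0)=\lambda_s\big(E(z)+O(\eta m_0J)\big)<0.$$
This is a contradiction, as $\hat z$ is within distance $m_0$ of 0.

The ratio between the two cases exceeds $r/m_0\ge d^{\gamma-1}$, which is at least $M^{1-\epsilon}$ for large $\gamma$. □

Theorems 1 and 4 cover asynchronous networks, but the proof of Theorem 3 depends on exact timing. For the asynchronous case we replace the machine by a process that no update order can derail.

**Theorem 5** *The problem "Given a list of vectors and a distance $r$, does some asynchronous Hopfield network store the list with radius $r$?" is PSPACE-complete, even for $r=1$.*

**Proof** We use the following *PSPACE*-complete problem [8, 10]. Given a graph with $q$ vertices and independent sets $I,J$ of size $k$, can $I$ be transformed into $J$ by replacing one vertex at a time, keeping the set independent? Equivalently, we may move by single deletions and insertions among the independent sets of sizes $k-1$ and $k$. These sets are exactly the zeros on $\{0,1\}^q$ of the nonnegative integer function
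$$\Phi(y)=\sum_{\text{edges }uv}y_uy_v+\Big(\sum_vy_v-k\Big)\Big(\sum_vy_v-k+1\Big).$$

The skeleton has four groups of narrow nodes:

1. a silent node $G$;
2. a counter with $s=q+1$, gated by $G$;
3. a node $y_v$ for each vertex, with input $h=\Phi|_{y_v=0}-\Phi|_{y_v=1}+\frac12-c_0$, to which we add $2\|h\|(1-G)$ if $v\in I$ and $-2\|h\|(1-G)$ if $v\notin I$;
4. three *trap* nodes, each with input
$$\tfrac12-\operatorname{dist}(y,J)-3q(1-G)+2q\cdot(\text{number of other trap nodes that are on}).$$

The weights within group 3 are symmetric because $\Phi$ is quadratic. Pin groups 2–4. Let $u$ be the vector in which exactly the vertices of $I$ are on. The list consists of $U_0$ and $\hat u$.

Suppose $J$ is not reachable, and consider a single error in $\hat u$ in the expansion. All nodes are firm at $u$. So by (b2), an error at a control node or in a wide block is corrected and causes no other change. After any other error the expansion follows the skeleton.

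Whenever $G=0$ and at most one trap node is on, every node is updated to its state in $u$. This disposes of all errors except one at $G$. Until $G$ is updated, $\Phi$ remains 0, because the term $\frac12-c_0$ cannot pay for an increase of 1. Hence $y\ne J$, and no trap node turns on. Once $G$ is updated it is 0, and the network returns to $u$. So the list is stored with radius 1.

Suppose $J$ is reachable, necessarily by fewer than $2^q$ replacements. Take any threshold network in which the vectors of the list are stable. Turn on $G$ in $\hat u$, and postpone its update. The counter can be incremented asynchronously: at the lowest zero level $l$, update $a_l$, then $b_l$, then all lower nodes, and then $c_l$. Each increment changes $c_0$. Any deletion that keeps $\Phi=0$ is enabled when $c_0=1$, and any such insertion is enabled when $c_0=0$.

Interleaving these updates with increments, we reach $y=J$. Now update the three trap nodes. They turn on and keep each other on under every continuation, so the network does not return to $\hat u$.

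Thus radius 1 is attainable exactly when $J$ is unreachable. As *PSPACE* is closed under complement, the theorem follows. □

All these results concern worst-case lists and exact recall, in networks without self-connections or additional nodes. We leave open whether the gap $n^{1-\epsilon}$ in Theorem 3 can be raised to a constant fraction of $n$, and whether the gap problem is *PSPACE*-hard also under asynchronous updating.

**References**

[1] M. Anthony, G. Brightwell, and J. Shawe-Taylor, "On specifying Boolean functions by labelled examples," *Discrete Applied Mathematics* 61 (1995), 1–25.

[2] A. L. Blum and R. L. Rivest, "Training a 3-node neural network is NP-complete," *Neural Networks* 5 (1992), 117–127.

[3] V. Chandru, A. Dattasharma, S. S. Keerthi, N. K. Sancheti, and V. Vinay, "Algorithms for the optimal loading of recursive neural nets," in *Proc. 6th Annual ACM-SIAM Symposium on Discrete Algorithms*, 1995, 342–349.

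[4] P. Floréen and P. Orponen, "On the computational complexity of analyzing Hopfield nets," *Complex Systems* 3 (1989), 577–587.

[5] P. Floréen and P. Orponen, "Attraction radii in binary Hopfield nets are hard to compute," *Neural Computation* 5 (1993), 812–821.

[6] E. Goles Ch., F. Fogelman-Soulié, and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks," *Discrete Applied Mathematics* 12 (1985), 261–277.

[7] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. National Academy of Sciences of the USA* 79 (1982), 2554–2558.

[8] T. Ito, E. D. Demaine, N. J. A. Harvey, C. H. Papadimitriou, M. Sideri, R. Uehara, and Y. Uno, "On the complexity of reconfiguration problems," *Theoretical Computer Science* 412 (2011), 1054–1065.

[9] J. S. Judd, *Neural Network Design and the Complexity of Learning.* MIT Press, Cambridge, MA, 1990.

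[10] M. Kamiński, P. Medvedev, and M. Milanič, "Complexity of independent set reconfigurability problems," *Theoretical Computer Science* 439 (2012), 9–15.

[11] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks* 1 (1988), 239–250.

[12] W. Krauth and M. Mézard, "Learning algorithms with optimal stability in neural networks," *Journal of Physics A* 20 (1987), L745–L752.

[13] S. Muroga, *Threshold Logic and Its Applications.* Wiley, New York, 1971.

[14] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Computation* 8 (1996), 403–415.

[15] J. Šíma, P. Orponen, and T. Antti-Poika, "On the computational complexity of binary and analog symmetric Hopfield nets," *Neural Computation* 12 (2000), 2965–2989.

[16] L. J. Stockmeyer, "The polynomial-time hierarchy," *Theoretical Computer Science* 3 (1976), 1–22.
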